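# The Limits of Bernstein Likelihood Estimation at an Endpoint: Sharp Localization and the Rate $(\log n)^2/\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum Bernstein likelihood density estimate of degree $m$ is a global fit, but its value at $t=1$ is used to estimate a local quantity, the proportion $\pi_0$ of true null hypotheses. We determine how local the fit is. If two distributions share a density on an open interval, and that density is bounded away from zero and infinity, then their population fits differ by $\mathcal O\{\exp(-cm^{1/3})\}$ on compact subintervals. An example shows that only the constant $c$ can be improved. We then consider independent $p$-values whose density is constant on a fixed interval ending at 1, with $\pi_0$ bounded away from zero. For $C(\log n)^3\le m=o(n)$, the estimate of $\pi_0$ is asymptotically normal with variance $\pi_0m\log(n/m)/n$. Over all nonrandom choices of the degree, its best worst-case rate in probability is exactly $(\log n)^2/\sqrt n$. In particular, its maximal mean squared error is at least of order $(\log n)^4/n$.

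**Keywords:** Bernstein polynomials; Beta mixture; Boundary effect; Localization; Lower bound; Maximum likelihood; Total positivity; True null rate.

*AMS subject classifications.* Primary 62G07, 62G20; secondary 41A10.

## 1 Introduction

Let $x_1,\ldots,x_n$ be independent observations with density $f$ on $[0,1]$. Guan (2016) estimates $f$ by maximizing the likelihood over mixtures of the beta$(i+1,m-i+1)$ densities, $i=0,\ldots,m$. Under global smoothness and some further conditions, he states the nearly parametric rate $\log n/n$ for the mean integrated squared error of the estimate $\hat f_B$. In his microarray example, $\hat f_B(1)$ estimates the true null rate $\pi_0$.

A density of $p$-values is typically very irregular near 0 and almost flat near 1, so global smoothness says little about this application. The relevant question is how much the observations near 0 disturb the fit near 1. For the linear estimate of Vitale (1975) the answer can be read from its formula, and its boundary behavior is well understood (Leblanc, 2012; Ouimet, 2020). The likelihood estimate has no such formula. Its weights are coupled through the likelihood equations, and many of them are zero. Likelihood estimates can also fail at an endpoint, as Grenander's estimate does (Woodroofe and Sun, 1993).

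We show that the disturbance decays like $\exp(-cm^{1/3})$, and in general no faster. A degree of order $(\log n)^3$ is therefore needed to bring the worst-case bias below the sampling error. We also show that the variance at the endpoint is of order $m\log(n/m)/n$. Together these facts give the limit $(\log n)^4/n$, even when $f$ is exactly constant near 1.

The rates of Ghosal (2001) and Guan (2016) rest on global assumptions. The closest local result known to us is that of Han, Martínez León and Qian (2026). For correctly specified Gaussian and Poisson mixtures, they bound the local squared Hellinger risk of the maximum likelihood estimate by a multiple of $(\log n)^5/n$. They give a lower bound of order $1/n$ and leave the logarithmic factor open. Our upper bounds share with theirs the idea of perturbing the mixing distribution locally. Here the model may be wrong away from the region of interest, the bounds are pointwise, and the logarithmic factor is determined.

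The exponent $1/3$ has a precedent in information theory. Abbott and Machta (2019) derived it heuristically for the density of atoms of the optimal input to an amplitude-constrained Gaussian channel. Firdaus, Barletta and Dytso (2026) proved the corresponding lower bound on the number of atoms from local flatness of the output density. Asymptotic counts are given in the preprints arXiv:2612.08808 and arXiv:2612.10235. We use none of these results. Counting zeros by total positivity and Jensen's formula, one step of our proof, follows Dytso et al. (2020) and Polyanskiy and Wu (2020). Our main step is a comparison of exponential sums with common zeros, which carries a lower bound for the error from one endpoint to the other.

Section 2 sets up the problem. Section 3 gives the limit for the choice of degree. Localization and asymptotic normality are stated in Section 4, and the extremal examples in Section 5. All proofs are in the Appendix.

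## 2 Methodology

### 2.1 Bernstein Polynomial Model

Put $b_i(t)=\binom mit^i(1-t)^{m-i}$, $\beta_i=(m+1)b_i$ and $Ba=\sum_{i=0}^ma_ib_i$. We call $a$ the coefficient vector of $Ba$ in degree $m$. The model consists of the densities $Ba$ with $a\ge0$. Their mixture weights are $p_i=a_i/(m+1)$.

### 2.2 The Bernstein Likelihood

For a finite nonzero measure $P$ on $[0,1]$, let $f_{m,P}$ be any maximizer of
$$\int\log g\,dP-\int_0^1g\,dt$$
over $g=Ba$, $a\ge0$. Its integral is the mass of $P$. For a probability measure it is therefore the population maximum likelihood fit. For the empirical measure $P_n$ it is $\hat f_B$.

A maximizer $g=Ba$ is characterized by the usual conditions (Lindsay, 1983)
$$V_i:=\int b_i\Big(dt-\frac{dP}{g}\Big)\ge0,\qquad a_iV_i=0,\qquad i=0,\ldots,m.\tag{1}$$
Summing over $i$ gives $\int dP/g\le1$.

### 2.3 Estimating the True Null Rate

Fix $\lambda,\pi_*\in(0,1)$, and let $U$ be the uniform distribution. Let $\mathscr P$ be the class of distributions
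$$P=\pi_0U+(1-\pi_0)G,\qquad \pi_*\le\pi_0\le1,\qquad G[0,\lambda]=1.$$
The estimate under study is
$$\hat\pi_{0B}=\hat f_B(1)=(m+1)\hat p_m.$$
On $\mathscr P$, the estimate $P_n(\lambda,1]/(1-\lambda)$ of Storey (2002) has the parametric rate. The lower bounds below thus measure the cost of the Bernstein likelihood method itself. They extend to every larger class.

## 3 Model Selection

The degree $m\ge1$ is nonrandom and may depend on $n$. Constants in this section depend only on $\lambda$ and $\pi_*$.

**Theorem 3.1.** *There are constants $c,C_*>0$ for which the following hold.*

*(i) We have*
$$\liminf_{n\to\infty}\ \inf_{m\ge1}\ \sup_{P\in\mathscr P}\ \Pr\Big\{|\hat\pi_{0B}-\pi_0|\ge\frac{c(\log n)^2}{\sqrt n}\Big\}>0.$$
*Hence the maximal mean squared error is at least of order $(\log n)^4/n$, whatever the degree.*

*(ii) If $m\le c(\log n)^3$, then $\sup_{P\in\mathscr P}\Pr\{|\hat\pi_{0B}-\pi_0|\ge n^{-1/5}\}\to1$.*

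*(iii) If $m=\lceil C_*(\log n)^3\rceil$, then $\hat\pi_{0B}-\pi_0=\mathcal O_P\{(\log n)^2/\sqrt n\}$ uniformly over $\mathscr P$.*

*In (i) and (ii), the supremum may be restricted to distributions with nonincreasing, infinitely differentiable densities.*

**Remark 1.** Guan (2016) bounds the degree from below by $m_b=\max\{1,\lceil\mu(1-\mu)/\sigma^2-3\rceil\}$, where $\mu$ and $\sigma^2$ are the mean and variance. The distributions used for (ii) can be taken so close to $U$ that $m_b=1$. The first two moments therefore do not reveal the degree that is needed.

## 4 Asymptotic Results

The first result is a localization principle. It requires no smoothness, and outside $I$ the two measures are arbitrary.

**Theorem 4.1.** *Let $I$ be a relatively open interval of $[0,1]$, let $I_0\subset I$ be compact, and let $K\ge1$. Suppose that $P$ and $\tilde P$ have mass at most $K$, and that on $I$ they have a common density with values in $[1/K,K]$. Then*
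$$\max_{I_0}|f_{m,P}-f_{m,\tilde P}|\le C\exp(-cm^{1/3}),$$
*where $c,C>0$ depend only on $I$, $I_0$ and $K$.*

**Theorem 4.2.** *Let $m=o(n)$. Assume either that $m\ge C_*(\log n)^3$ and $P\in\mathscr P$, where $P$ may vary with $n$, or that $P=U$ and $\liminf m/(\log n)^3>0$. Then*
$$\frac{\sqrt n\,(\hat\pi_{0B}-\pi_0)}{\sqrt{\pi_0\,m\log(n/m)}}\longrightarrow N(0,1)\quad\text{in distribution.}$$

**Remark 2.** Vitale's estimate has variance asymptotic to $\pi_0m/n$ at $t=1$. Maximizing the likelihood multiplies this by $\log(n/m)$. The proof shows that $\hat f_B(1)$ behaves like a Legendre series estimate with $\{m\log(n/m)\}^{1/2}$ terms.

## 5 Examples

The following examples show that Theorem 4.1 is sharp. They are built on the Dirac–uniform distribution $\pi_0U+(1-\pi_0)\delta_0$, a standard extreme case in multiple testing (Finner, Dickhaus and Roters, 2009).

**Theorem 5.1.** *Let $P=\pi_0U+(1-\pi_0)\delta_0$.*

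*(i) Fix $\pi_0\in(0,1)$ and $0<t_1<t_2\le1$. There are $c,C>0$ such that, for all large $m$,*
$$\exp(-Cm^{1/3})\le\max_{[t_1,t_2]}|f_{m,P}-\pi_0|\le\exp(-cm^{1/3}).$$

*(ii) There is an absolute constant $C$ such that, for each large $m$, some $\pi_0\in[1-\exp(-m^{1/3}),1)$ satisfies*
$$|f_{m,P}(1)-\pi_0|>\exp(-Cm^{1/3}).$$

*(iii) For large $m$, the distribution in (ii) can be replaced by a member of $\mathscr P$ with a nonincreasing, infinitely differentiable density. For any fixed $k$, it can alternatively be replaced by a density $f$ that equals $\pi_0$ on $[\lambda,1]$ and satisfies $\|f-1\|_{C^k}\to0$ as $m\to\infty$. This second density need not satisfy $f\ge\pi_0$.*

**Remark 3.** Taking $\tilde P=\pi_0U$ in Theorem 4.1 and using (ii), we obtain
$$-\log\sup_{P\in\mathscr P}|f_{m,P}(1)-\pi_0|\asymp m^{1/3}.$$
By (iii), bounds on any fixed number of derivatives do not improve the exponent in Theorem 4.1.

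## 6 Concluding Remarks

The Bernstein likelihood fit is local at the rate $\exp(-cm^{1/3})$. Away from an irregularity, the ordinary Bernstein operator is local at the rate $\exp(-cm)$. This gap, together with the inflated endpoint variance, limits the estimation of $\pi_0$ over $\mathscr P$ to the rate $(\log n)^2/\sqrt n$.

We have not identified the constant in the exponent. The upper bound of Theorem 3.1 is in probability, and the lower bound does not cover degrees chosen from the data.

## References

Abbott, M. C., and Machta, B. B. (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.* 176, 214–227.

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press.

Baryshnikov, Yu. (2001). GUEs and queues. *Probab. Theory Related Fields* 119, 256–274.

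Berens, H., and Xu, Y. (1991). On Bernstein–Durrmeyer polynomials with Jacobi weights. In *Approximation Theory and Functional Analysis*, Academic Press, 25–46.

Dytso, A., Yagli, S., Poor, H. V., and Shamai, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inform. Theory* 66, 2006–2022.

Finner, H., Dickhaus, T., and Roters, M. (2009). On the false discovery rate and an asymptotically optimal rejection curve. *Ann. Statist.* 37, 596–618.

Firdaus, I M. T. H., Barletta, L., and Dytso, A. (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.

Ghosal, S. (2001). Convergence rates for density estimation with Bernstein polynomials. *Ann. Statist.* 29, 1264–1280.

Guan, Z. (2016). Efficient and robust density estimation using Bernstein type polynomials. *J. Nonparametr. Stat.* 28, 250–271. arXiv:1404.7084.

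Han, Y., Martínez León, U., and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

Karlin, S., and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 467–498.

Leblanc, A. (2012). On the boundary properties of Bernstein polynomial estimators of density and distribution functions. *J. Statist. Plann. Inference* 142, 2762–2778.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

Ouimet, F. (2020). On the boundary properties of Bernstein estimators on the simplex. arXiv:2006.11756.

Polyanskiy, Y., and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Smith, P. W. (1978). An improvement theorem for Descartes systems. *Proc. Amer. Math. Soc.* 70, 26–30.

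Storey, J. D. (2002). A direct approach to false discovery rates. *J. R. Stat. Soc. B* 64, 479–498.

*Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow* (2026). arXiv:2612.10235.

*Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel* (2026). arXiv:2612.08808.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Vitale, R. A. (1975). A Bernstein polynomial approach to density function estimation. In *Statistical Inference and Related Topics*, Vol. 2, Academic Press, 87–99.

Woodroofe, M., and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* 3, 501–515.

## Appendix: Proofs

The positive constants $c,C$ may change from line to line. Integrals are over $[0,1]$ with respect to $dt$ unless indicated otherwise. Put
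$$\varphi(t)=\sqrt{t(1-t)},\qquad \Delta(t)=\max\{1/m,\ \varphi(t)/\sqrt m\}.$$
For a polynomial $q$ of degree at most $d$, we use Markov's inequality $\|q'\|_\infty\le2d^2\|q\|_\infty$ and Nikolskii's inequalities $\|q\|_\infty\le(d+1)\|q\|_2\le(d+1)^2\|q\|_1$.

### A.1 Three Lemmas

**Lemma A.1.** *Let $g=Ba=f_{m,P}$ and $d\omega=dP/g$. Then $\omega[t,1]\le C(1-t+1/m)$.*

*Moreover, for each $K\ge1$ there are $c_0,C_0>0$ with the following property. Suppose that $m\ge C_0$, that $P$ has mass at most $K$, and that $|J|/K\le P(J)\le K|J|$ for all subintervals $J$ of an interval $I$ with $|J|\ge c_0\sup_J\Delta$. If $t$ is at distance at least $C_0\Delta(t)\log m$ from $[0,1]\setminus I$, then $1/C_0\le g(t)\le C_0$. If also $t=i/m$, then $a_i\le C_0m\Delta(t)$.*

*Proof.* The function $\Delta$ is Lipschitz with constant $1/2$. Partition $[0,1]$ into cells $J$ on which $\Delta\asymp|J|$. By Chebyshev's inequality, the $b_i(t)$ with $|i/m-t|\le2\Delta(t)$ sum to at least $3/4$. Since $\int\beta_i\,d\omega\le1$ by (1), each cell satisfies $\omega(J)\le C|J|$. This proves the first assertion.

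Write $\Delta_i=\Delta(i/m)$. We use the standard bounds for beta densities and binomial probabilities,
$$\beta_i(t)\le\frac C{\Delta_i}e^{-c|t-i/m|/\Delta_i},\qquad \beta_i(t)+\Delta(t)|\beta_i'(t)|\le\frac C{\Delta(t)}e^{-c|t-i/m|/\Delta(t)}.$$
By the first bound, the set $|t-i/m|>R\Delta_i$ contributes at most $1/2$ to $\int\beta_i\,d\omega$, for an absolute constant $R$. The full integral is 1 when $p_i>0$. Hence
$$p_i\le2\int_{|t-i/m|\le R\Delta_i}\frac{p_i\beta_i}{g}\,dP.$$
Let $J^+$ be the $R\sup_J\Delta$ neighborhood of $J$ in $[0,1]$. Summation gives $\sum_{i/m\in J}p_i\le2P(J^+)\le C|J|$ whenever $J^+\subset I$. This bounds $a_i$.

The second bound now gives $g+\Delta|g'|\le C$ within $\Delta(t)$ of $t$. Here the cells at distance more than a large multiple of $\Delta(t)\log m$ are handled by $\sum p_i\le K$.

Finally, take an interval of length $\Delta(t)/2$ with endpoint $t$, and divide it into $k$ equal parts. If $c_0$ is small in terms of $k$, then
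$$C\Delta(t)\ge\sum_{l=1}^k\frac{\Delta(t)/(2kK)}{g(t)+Cl/k}.$$
If $g(t)\le1/k$, the right side is at least $c\Delta(t)\log k$. This is impossible for a large fixed $k$. ∎

The next lemma is a weighted energy estimate in the manner of Agmon (1982).

**Lemma A.2.** *Let $w\ge0$ be nonzero, and put $W=Bw$, $h=Bu$ and $z=B(wu)$, with coordinatewise products. Suppose that on a set $\Omega$ we have $1/K\le\rho\le K$ and $\varphi^k|W^{(k)}|\le\kappa^kW$ for all $k$. If $L\ge1$ and $\kappa^2L/m\le c(K)$, then*
$$\int Wh^2+\int_\Omega\frac{z^2}W\le C(K)\Big\{\int_\Omega zh\rho+\int_{\Omega^c}Wh^2+e^{-L}\int W\,B(u^2)\Big\}.$$

*Proof.* We start from the product formula
$$B(wu)=\sum_{k=0}^m\frac{(m-k)!}{k!\,m!}\,\varphi^{2k}(Bw)^{(k)}(Bu)^{(k)}.\tag{2}$$
For $w_i=x^i$ and $u_i=y^i$ this is the binomial theorem. The general case follows by bilinearity.

Let $W_0$ be a positive multiple of $t^\alpha(1-t)^{R-\alpha}$, and let $h_j$ be the coefficients of $h$ in the orthonormal polynomials for $W_0$. Orthogonality of the derivatives of Jacobi polynomials gives
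$$\int W_0\varphi^{2k}(h^{(k)})^2=\sum_jh_j^2\prod_{l=0}^{k-1}(j-l)(j+R+1+l)\le\sum_jh_j^2\{j(j+R+1)\}^k.$$
Formula (2) with $w=u$ and the Chu–Vandermonde identity then give
$$\int W_0\,B(u^2)=\sum_jh_j^2\prod_{l=0}^{j-1}\Big(1+\frac{j+R+1}{m-l}\Big).\tag{3}$$
These products are the reciprocals of the Bernstein–Durrmeyer eigenvalues (Berens and Xu, 1991).

Take $W_0=b_i$, so that $R=m$, and put $x=j(j+m+1)$. The product in (3) is at least $e^{x/(3m)}$. Considering $x\le6mL$ and $x>6mL$ separately, we find
$$x^k\le k!\,(6mL)^k\{1+e^{-L}e^{x/(3m)}\}.$$
Summing over $i$ with weights $w_i$ yields
$$\int W\varphi^{2k}(h^{(k)})^2\le k!\,(6mL)^kA,\qquad A=\int Wh^2+e^{-L}\int W\,B(u^2).$$

Put $\delta=\kappa\sqrt{L/m}\le1$. Since $m!/(m-k)!\ge(m/e)^k$, formula (2) implies
$$\Big\{\int_\Omega\frac{(z-Wh)^2}W\Big\}^{1/2}\le\sum_{k\ge1}\frac{(e\sqrt6\,\delta)^k}{\sqrt{k!}}\sqrt A\le C\delta\sqrt A.$$
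Thus $\int_\Omega z^2/W\le CA$ and $\int_\Omega Wh^2\le K\int_\Omega zh\rho+CK^2\delta A$. The lemma follows once $CK^2\delta\le1/2$. ∎

**Lemma A.3.** *Let $P,\tilde P$ be probability measures with distribution functions $F,\tilde F$. If $P\ge U/2$ and $f_{m,P}\ge1/4$, then*
$$\|f_{m,\tilde P}-f_{m,P}\|_\infty^2\le Cm^C\|\tilde F-F\|_1.$$

*Proof.* Call the fits $g$ and $\tilde g$, and put $h=\tilde g-g$. By (1), $\int h(d\tilde P/\tilde g-dP/g)\ge0$. Equivalently,
$$\int\frac{h^2}{g\tilde g}\,d\tilde P\le\int\frac hg\,d(\tilde P-P).$$
Both fits are at most $m+1$, and $h/g$ and $h^2$ have Lipschitz constants at most $Cm^C$. Hence $\int h^2dP\le Cm^C\|\tilde F-F\|_1$. Now apply Nikolskii's inequality. ∎

### A.2 Proof of Theorem 4.1

We may assume that $m$ is large. Write the fits as $g=Ba$ and $\tilde g=B\tilde a$, and put $u=a-\tilde a$ and $h=Bu$. By (1), $u_i(V_i-\tilde V_i)\le0$. For any $w\ge0$ and $z=B(wu)$, it follows that
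$$\int z\Big(\frac{d\tilde P}{\tilde g}-\frac{dP}g\Big)\le0.$$

Let $f$ be the common density on $I$. Suppose that Lemma A.1 applies on $\Omega\subset I$, and put $\rho=f/(g\tilde g)$. Since $|z|\le CmW$, we get $\int_\Omega zh\rho\le Cm\sup_{\Omega^c}W$. Assume also that $W\le2$ and that $\kappa^2L/m$ is small. Then Lemma A.2 and Nikolskii's inequality give
$$\|Wh^2\|_\infty\le Cm^4\Big(\sup_{\Omega^c}W+e^{-L}\Big).\tag{4}$$

By symmetry it suffices to treat $t_0\le1/2$. Suppose that $[(1-2\eta)t_0,(1+2\eta)t_0]\subset I$ for a fixed $\eta\le1/4$. Choose
$$\Omega=[(1-\eta)t_0,(1+\eta)t_0],\qquad L=c_1(mt_0)^{1/3},\qquad W=\Big(\frac t{t_0}\Big)^r\Big(\frac{1-t}{1-t_0}\Big)^{r'},$$
where $r=\lceil L\rceil$ and $r'=\lceil r(1-t_0)/t_0\rceil$. For $t_0\ge m^{-4/5}$, Lemma A.1 applies on $\Omega$. Also $r+r'\le m$, so $w\ge0$.

We have $W\le2$ everywhere and $W\le Ce^{-cL}$ off $\Omega$. We may take $\kappa=CL/\sqrt{t_0}$, so that $\kappa^2L/m\le Cc_1^3$. For small $c_1$, (4) gives
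$$|h(t_0)|\le\exp\{-c(mt_0)^{1/3}\}.\tag{5}$$

It remains to treat points near 0 when $0\in I$. Fix $\eta\le1/4$ with $[0,2\eta]\subset I$. Use $\Omega=[0,\eta]$, $L=c_1m^{1/3}$ and $W=(1-t)^{\lceil L\rceil}$. Then (4) gives the required bound on $[0,\eta/4]$. These two cases and their reflections cover $I_0$. ∎

### A.3 Proof of Theorem 4.2

Put
$$\nu=n/m,\qquad L=\log\nu,\qquad \sigma^2=mL/n,\qquad g=\hat f_B=Ba.$$
Then $\nu\to\infty$ and $m\ge cL^3$.

**Step 1: the basic inequality.** Let $I=[(1+\lambda)/2,1]$ in the first case of the theorem, and $I=[0,1]$ in the second. Partition $[0,1]$ into cells whose lengths are comparable to a small fixed multiple of $\Delta$. The $k$th cell from an endpoint has length at least $ck/m$.

By Chernoff's bound, $P_n$ is within a factor 2 of $P$ on all cells meeting $I$, except with probability at most $C\sum_{k\ge1}e^{-ck\nu}\to0$. By Lemma A.1, we may therefore assume that $c\le g\le C$ on a fixed interval ending at 1. In the second case this interval is $[0,1]$. Since $a_i\le m+1$, the lemma also gives $a_{m-j}\le C(j+1)$ for every $j$.

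Let $r=\lfloor c_1m/L^2\rfloor$ with $c_1$ small, and set
$$W=\{(1+t)/2\}^r=Bw,\qquad \Omega=\{t\in[0,1]:r(1-t)\le20L\}.$$
Then $1/m\le|\Omega|\le CL^3/m$. For large $C_*$ we have $c\le g\le C$ on $\Omega$.

Maclaurin's inequality gives $w_{m-j}\le e^{-rj/(2m)}$. If $|y_{m-j}|\le C(j+1)w_{m-j}$ for all $j$, it follows that $|By|\le CL^2e^{-r(1-t)/4}$. By the first assertion of Lemma A.1,
$$\int_{\Omega^c}|By|\,\{1+m(1-t)\}\Big(dt+\frac{dP_n}g\Big)\le m^{-1}\nu^{-4}.\tag{6}$$

Let $\xi$ be the restriction of $P_n-P$ to $\Omega$. For a polynomial $\ell=B\alpha$ with $\max|\alpha_i|\le\pi_0/2$, define
$$u=a-\pi_0-\alpha,\qquad h=Bu,\qquad z=B(wu),\qquad d\zeta=d\xi-\ell\,dt.$$
The coefficient bounds give
$$\frac1{m+1}\sum_iw_i^2u_i^2+\int W\,B(u^2)\le\frac{CL^6}m,\qquad \int_{\Omega^c}(Wh^2+z^2)\le m^{-1}\nu^{-4}.\tag{7}$$

By (1), $\sum w_i(\pi_0+\alpha_i)V_i=-\sum w_iu_iV_i$. On $\Omega$ we have $dt-dP_n/g=(h\,dt-d\zeta)/g$. Apply (6), and then Lemma A.2 with $\rho=1/g$, $\kappa^2=20Lr$ and $3L$ in place of $L$. This gives
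$$\sum_iw_iV_i+\int Wh^2+\int_\Omega\frac{z^2}W\le C\Big|\int_\Omega\frac zg\,d\zeta\Big|+\frac C{m\nu^2}.\tag{8}$$
The same statements hold with $r_1=\lfloor r/400\rfloor$ in place of $r$.

**Step 2: a rough bound.** Write $\|y\|_*=\sup_\Omega(|y|+|y'|/m)$. We have $\sup_t|\xi[t,1]|=\mathcal O_P(\sqrt{|\Omega|/n})$. If $\|\ell\|_2=\mathcal O_P(L^C/\sqrt n)$, integration by parts gives
$$\Big|\int_\Omega y\,d\zeta\Big|\le\mathcal O_P(L^Cm^{-1}\nu^{-1/2})\,\|y\|_*\tag{9}$$
simultaneously for all continuously differentiable $y$.

Use (8) and (9) with $r_1$ and $\ell=0$. The coefficient bounds imply $\|z/g\|_*\le L^C$. The weight for $r_1$ is at least $\nu^{-1/20}$ on the window $\Omega$ for $r$. Hence
$$\int_\Omega(g-\pi_0)^2=\mathcal O_P(m^{-1}\nu^{-2/5}).$$
Also $|g''|\le m^2L^C$ on $\Omega$. Interpolation on intervals of length $1/m$ gives
$$\|1/g-1/\pi_0\|_*=\mathcal O_P(\nu^{-c}).\tag{10}$$

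**Step 3: removing the low frequencies.** Let $\psi_k$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|\psi_k|\le\psi_k(1)=\sqrt{2k+1}$ and $\psi_k^2\le C/\varphi$ (Szegő, 1975, Theorem 7.3.3). By (3) with $R=0$,
$$\frac1{m+1}\sum_iy_i^2=\sum_{k\le m}\frac{\langle By,\psi_k\rangle^2}{\gamma_{mk}},\qquad \gamma_{mk}=\prod_{l=1}^k\frac{m+1-l}{m+1+l}\le e^{-k(k+1)/(m+1)}.\tag{11}$$

Put $k_\pm=\lfloor\{m(L\pm20\log L)\}^{1/2}\rfloor$. For $|m'-m|\le r$, the condition $m\ge cL^3$ gives
$$\gamma_{m'k_-}\ge c\nu^{-1}L^{20},\qquad \sum_{k>k_+}(2k+1)\gamma_{m'k}\le Cm\nu^{-1}L^{-20}.\tag{12}$$

Let $\xi_k=\int\psi_k\,d\xi$, so that $\mathrm E\xi_k^2\le CL^{3/2}/(n\sqrt m)$. From now on take
$$\ell=\sum_{k\le k_-}\xi_k\psi_k.$$
By (11) and (12), $\sum\alpha_i^2=\mathcal O_P(L^{-18})$. Also $\|\ell\|_2^2=\mathcal O_P(L^2/n)$. Thus (8) and (9) apply with probability tending to one.

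For any polynomial $y$,
$$\int_\Omega y\,d\zeta=\sum_{k>k_-}\langle y,\psi_k\rangle\xi_k+\int_{\Omega^c}y\ell.\tag{13}$$
Take $y=z$. The last integral is $o(1/n)$ by (6). The terms with $k>k_+$ sum to $o_P(1/n)$, by the Cauchy–Schwarz inequality, (7), (11) and (12). The remaining terms equal $\int z\ell_1$, where $\ell_1=\sum_{k_-<k\le k_+}\xi_k\psi_k$. We have $\|\ell_1\|_2^2=\mathcal O_P(L^2/n)$ and
$$\mathrm E\int W\ell_1^2\le\frac1n\sum_{k_-<k\le k_+}\int W\psi_k^2\le\frac{C(k_+-k_-)}{n\sqrt r}\le\frac{C\sqrt L\log L}n.$$
Using (7) off $\Omega$, we conclude that
$$\Big|\int_\Omega z\,d\zeta\Big|\le\mathcal O_P\Big(\frac{L^{1/3}}{\sqrt n}\Big)\Big(\int_\Omega\frac{z^2}W\Big)^{1/2}+o_P(1/n).$$

Split the Legendre expansion of $z$ at $3\sqrt{mL}$. By (7), (11) and Markov's inequality, $\|z\|_*\le L^C\sqrt m\|z\|_2+\nu^{-1}$. By (9) and (10), replacing $1/g$ with $1/\pi_0$ in (8) therefore costs $o_P(1)(\|z\|_2/\sqrt n+1/n)$. Solving the resulting quadratic inequality yields
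$$\sum_iw_iV_i+\int Wh^2=\mathcal O_P(L^{2/3}/n).\tag{14}$$

**Step 4: the remainder at the endpoint.** We show that $h(1)=o_P(\sigma)$. Since $W(1)=1$,
$$h(1)=\sum_k\langle Wh,\psi_k\rangle\psi_k(1).$$
The coefficients of $W$ in degree $r$ lie in $[0,1]$. By Jensen's inequality, the coefficients of $Wh$ in degree $m+r$ have mean square at most $\int W\,B(u^2)$. So by (7), (11) and (12), the terms with $k>k_+$ contribute $o(\sigma)$. By (14), the terms with $k_-<k\le k_+$ contribute
$$\mathcal O_P\{(mL^{2/3}\log L/n)^{1/2}\}=o_P(\sigma).$$

The other terms sum to $\int qh$, where
$$q=W\mathcal K,\qquad \mathcal K=\sum_{k\le k_-}\psi_k(1)\psi_k=(k_-+1)P_{k_-}^{(1,0)}(2t-1).$$
Here $\|\mathcal K\|_2^2=\|\mathcal K\|_\infty=(k_-+1)^2\sim n\sigma^2$. By Szegő (1975, Theorem 7.32.2), $\mathcal K^2\le Ck_-(1-t)^{-3/2}t^{-1/2}$. Therefore
$$\|(1-W)\mathcal K\|_2^2+\|\mathcal K\|_1^2\le Ck_-\sqrt r=o(n\sigma^2).\tag{15}$$

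By (11) and (12), the coefficients of $\mathcal K$ in degree $m-r$ are at most $Cn\sigma L^{-10}$ in absolute value. Those of $q$ in degree $m$ thus satisfy $|q_i|\le Cn\sigma L^{-10}w_i$. By (14), $\sum q_iV_i=o_P(\sigma)$. In view of (6), this says that
$$\int_\Omega\frac qg\,(h\,dt-d\zeta)=o_P(\sigma).$$

We have $\int|qh|=\mathcal O_P(L^{1/3}\sigma)$ and $\|q\|_*\le CmL^2$. So (9) and (10) allow us to replace $g$ with $\pi_0$. By (6) and (13),
$$\int qh=\sum_{k>k_-}\langle q,\psi_k\rangle\xi_k+o_P(\sigma).$$
In this sum $q$ may be replaced with $q-\mathcal K$. The sum has mean zero and variance at most $\|q-\mathcal K\|_2^2/n$, which is $o(\sigma^2)$ by (15). Hence $h(1)=o_P(\sigma)$.

We have shown that
$$\hat\pi_{0B}-\pi_0=\ell(1)+o_P(\sigma)=\int_\Omega\mathcal K\,d(P_n-P)+o_P(\sigma).$$
By (15), the integral has variance $\{1+o(1)\}\pi_0\sigma^2$. It is a sum of $n$ independent centered terms, each bounded by $C\sigma^2=o(\sigma)$. Lindeberg's theorem completes the proof. ∎

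### A.4 Proof of Theorem 5.1

For $\Theta=(\theta_1<\cdots<\theta_d)$ define
$$\mathcal I(\Theta;s_1,\ldots,s_d)=\frac{\det[e^{\theta_ks_j}]}{\prod_{j<k}(s_k-s_j)},\qquad \mu(\Theta;s,\mathbf y)=\partial_s\log\mathcal I(\Theta;s,y_1,\ldots,y_{d-1}).$$
The monotonicity in part (a) below is akin to the comparison theorem of Smith (1978).

**Lemma A.4.** *(a) The function $\mu$ is nondecreasing in $\Theta$ for the coordinatewise order. Adding a constant to all entries of $\Theta$ adds that constant to $\mu$.*

*(b) The value $\mu(\Theta;s,y_1,\ldots,y_{d-1})$ is an average of values $\mu(\Theta';s,y_1,\ldots,y_{d-2})$ with $\theta_l\le\theta_l'\le\theta_{l+1}$.*

*(c) If $\Theta\subset[0,m]$ and $1/2\le\kappa\le2$, then*
$$|\mu(\kappa\Theta;s,\mathbf y)-\kappa\mu(\Theta;s,\mathbf y)|\le C|\kappa-1|\,\Sigma(s),\qquad \Sigma(s)=\sum_j\min\{|s-y_j|^{-1},m\}.$$

*Proof.* We use the Gelfand–Tsetlin integral (see Baryshnikov, 2001),
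$$\mathcal I(\Theta;s_1,\ldots,s_d)=\int\exp\Big\{\sum_js_j\big(|X^{(j)}|-|X^{(j-1)}|\big)\Big\}\,dX.\tag{16}$$
The integral is over interlacing rows $X^{(j)}\in\mathbb R^j$ with $X^{(d)}=\Theta$. The symbol $|X^{(j)}|$ denotes the row sum, and $|X^{(0)}|=0$.

Let $p_\Theta$ be the normalized integrand, extended by zero. Then $\mu$ is the mean of $X^{(1)}$ under $p_\Theta$. Translation gives the second assertion of (a), and conditioning on $X^{(d-1)}$ gives (b).

Interlacing is preserved by coordinatewise minima and maxima. For $\Theta\le\Theta'$ we therefore have
$$p_\Theta(X)\,p_{\Theta'}(X')\le p_\Theta(X\wedge X')\,p_{\Theta'}(X\vee X').$$
By the Holley and FKG inequalities for densities (Karlin and Rinott, 1980), this has two consequences. Increasing functions have at least as large a mean under $p_{\Theta'}$ as under $p_\Theta$, and any two of them have nonnegative covariance under $p_\Theta$. The first consequence proves (a). The second gives
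$$-m^2\le\frac{\partial\mu}{\partial y_{d-1}}=\operatorname{Cov}\big(X^{(1)},|\Theta|-|X^{(d-1)}|\big)\le0,$$
where the lower bound holds because both variables lie in $[0,m]$. By symmetry, the same bounds hold for each $y_j$.

As a function of $s$ and $y=y_j$, the determinant has the form $D=F_1(s)F_2(y)-F_2(s)F_1(y)$. If $\mathcal W$ is the Wronskian of $F_1$ and $F_2$, then
$$\partial_s\partial_y\log|D|=\mathcal W(s)\mathcal W(y)/D^2.$$
The function $\mathcal W(s)$ is a constant multiple of $\mathcal I(\Theta;s,s,\ldots)\prod_{k\ne j}(s-y_k)^2$, so it does not change sign. It follows that $\partial\mu/\partial y_j\ge-(s-y_j)^{-2}$. Hence
$$|\partial\mu/\partial y_j|\le\min\{(s-y_j)^{-2},m^2\}.$$
Finally, (16) shows that $\mu(\kappa\Theta;s,\mathbf y)=\kappa\mu(\Theta;s,s+\kappa(\mathbf y-s))$. Integrating the derivative bound proves (c). ∎

Fix $\varepsilon_0>0$ and $M\ge1$. Let $m$ be large, and let
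$$\exp(-Mm^{1/3})\le\varepsilon\le\varepsilon_0.$$
Let $g=Ba$ be the fit to $U+\varepsilon\delta_0$, and put $h=g-1=Bu$. With $\pi_0=1/(1+\varepsilon)$ we have $f_{m,P}-\pi_0=\pi_0h$. The fit to $U$ is 1, so (5) and Theorem 4.1 give
$$|h(t)|\le\exp\{-c(mt)^{1/3}\},\qquad m^{-4/5}\le t\le1.\tag{17}$$

Put $v_i=\int b_ih/g$. By (1), $v_0=\varepsilon/a_0$. For $i\ge1$ we have $v_i\ge0$ and $u_iv_i=-v_i$. Since $\int1/g\le1$,
$$v_0^2\le\int h^2/g=\sum_iu_iv_i\le u_0v_0\le\varepsilon.$$
As $a_i\le Cm$, we obtain $u_0\ge v_0\ge c\varepsilon/m$ and
$$\|h\|_\infty\le Cm^{3/2}\min(u_0,\sqrt\varepsilon).\tag{18}$$
Markov's inequality gives $h\ge u_0/2$ on $[0,m^{-4}]$. In particular,
$$h(t_-)\ge\exp(-Cm^{1/3}),\qquad t_-=m^{-5}.\tag{19}$$
Steps 1–5 prove the same lower bound for
$$D=|u_{m-1}|+|u_m|.$$

**Step 1: gaps between positive weights.** Let $H(x)=h(\sin^2x)$. For complex $x$,
$$|H(x)|\le Cm\,(|\sin x|^2+|\cos x|^2)^m\le Cm\exp\{2m(\operatorname{Im}x)^2\}.\tag{20}$$
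Let $t=i/m=\sin^2x_0$ and $\sigma^2=mt(1-t)$. Suppose that $(\log m)^2\le L\le\sigma^2$, and that $|H|\le e^{-L}$ on the real interval $|x-x_0|\le\sqrt{L/m}$. We claim that, with an absolute constant $C$,
$$a_j>0\quad\text{for some }j\text{ with }|j-i|\le C\sigma/\sqrt L.\tag{21}$$

By (20) and the two-constants theorem, $|H|\le e^{-L/2}$ on the disc $|x-x_0|\le c\sqrt{L/m}$. For $|y|\le1$,
$$\sum_ju_jb_j(t)e^{\mathrm iyj}=(1-t+te^{\mathrm iy})^mH(x_y),$$
where $\tan x_y=e^{\mathrm iy/2}\tan x_0$ and $|x_y-x_0|\le C\varphi(t)|y|$. This sum is therefore at most $e^{-L/2}$ in modulus for $|y|\le Y=c\sqrt L/\sigma\le1$.

Let $\chi(x)=(A^2-x^2)\{\sin(x/4)/x\}^4$, with $A$ fixed so large that $\int_{\mathbb R}\chi>0$. Its Fourier transform is supported in $[-1,1]$. Hence
$$\Big|\sum_j\chi\{Y(j-i)\}u_jb_j(t)\Big|\le Ce^{-L/2}.$$
Poisson summation gives $Y\sum_{k\in\mathbb Z}\chi(Yk)=\int_{\mathbb R}\chi$. The ratio $b_j(t)/b_i(t)$ is at most 1, and it tends to 1 uniformly when $Y|j-i|$ is bounded. Thus
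$$\sum_j\chi\{Y(j-i)\}b_j(t)\ge cb_i(t)\ge c/m.$$
Adding the two sums gives $\sum_j\chi\{Y(j-i)\}a_jb_j(t)>0$. Since $\chi\le0$ outside $[-A,A]$, this proves (21).

Let $S=\{i\ge1:a_i>0\}$ and $d(i)=\min(i,m-i)$. When $d(i)\ge m^{1/4}$, (17) permits $L=c\,d(i)^{1/3}$. It follows that
$$\operatorname{dist}(i,S)\le C\{d(i)^{1/3}+m^{1/4}\},\qquad 0\le i\le m.\tag{22}$$
Also $u_m=h(1)$ and $u_{m-1}=h(1)-h'(1)/m$ tend to zero, by (17) and Markov's inequality. So $m-1$ and $m$ belong to $S$.

**Step 2: Descartes' rule is exact for $h$.** Cover $S$ from the left by disjoint pairs $\{i,i+1\}$, each starting at the first uncovered element of $S$. Discard $m+1$ if it occurs. Call the union $T=\{\theta_1<\cdots<\theta_Z\}$. Then $v_{\theta_l}=0$ for odd $l$.

Given $k<Z$ distinct points of $(0,1)$, there is a polynomial $q=\sum_{l\le k+1}q_lb_{\theta_l}$ whose zeros in $(0,1)$ are exactly these points. By Descartes' rule, the zeros are simple and the coefficients alternate in sign. Normalize so that $q_1>0$. Then
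$$\int qh/g=\sum_lq_lv_{\theta_l}\le0.\tag{23}$$
Both $q$ and $h$ are positive just to the right of 0. If $h$ changed sign fewer than $Z$ times, we could arrange $qh\ge0$, contrary to (23). So $h$ changes sign at least $Z$ times.

Off $T\cup\{0\}$ we have $u_i=-1$. Every maximal run of consecutive elements of $T$, except possibly the last, has even length. Writing $\operatorname{sc}$ for the number of sign changes, we get
$$\operatorname{sc}(u_0,\ldots,u_i)\le1+|T\cap[1,i]|,\qquad \operatorname{sc}(u_i,\ldots,u_m)\le1+|T\cap[i,m]|.\tag{24}$$

Let $N$ be the number of zeros of $h$ in $(0,1)$, with multiplicity. By Descartes' rule, $\operatorname{sc}(u)-N$ is even and nonnegative. Consequently
$$N=\operatorname{sc}(u)\in\{Z,Z+1\},$$
and all these zeros are simple.

Use the variable $s=\log\{t/(1-t)\}$, and let $y_1<\cdots<y_N$ be the zeros. Split $(1+e^s)^mh=\sum\binom miu_ie^{is}$ into its $N+1$ blocks of constant sign. Up to a factor, only one linear combination of the block sums vanishes at all the $y_j$. It is the determinant of their values at $s,y_1,\ldots,y_N$. Expanding by multilinearity gives
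$$(1+e^s)^mh=\pm\,\mathcal I_h(s)\prod_{j\le N}(s-y_j).\tag{25}$$
Here $\mathcal I_h$ is a positive combination of functions $\mathcal I(\Theta;s,y_1,\ldots,y_N)$, where $\Theta=(\vartheta_0,\ldots,\vartheta_N)$ takes one exponent from each block.

Set $\theta_l=0$ for $l\le0$ and $\theta_l=m$ for $l>Z$. By (24), $\theta_{l-1}\le\vartheta_l\le\theta_{l+2}$.

From now on, $q$ is the polynomial in (23) with zeros $y_1,\ldots,y_{Z-1}$. It has a representation like (25) over these zeros, with $\mathcal I_q$ proportional to $\mathcal I(T;s,y_1,\ldots,y_{Z-1})$. Put
$$\mu_h=(\log\mathcal I_h)',\qquad \mu_q=(\log\mathcal I_q)'.$$
By (16), both functions are nondecreasing with values in $[0,m]$.

Apply Lemma A.4(b) once or twice. It shows that $\mu_h(s)$ is an average of values $\mu(\Theta';s,y_1,\ldots,y_{Z-1})$ with $\theta_{l-2}\le\theta_l'\le\theta_{l+3}$. By (22),
$$|\theta_l'-\theta_l|\le C\{d(\theta_l)^{1/3}+m^{1/4}\}.\tag{26}$$
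Lemma A.4(a) now gives
$$|\mu_q-\mu_h|\le Cm^{1/3}.\tag{27}$$

**Step 3: from the left endpoint to the right.** We have $qh\ge0$ for $s\le y_Z$. By (23),
$$\int|qh|/g\le2\sup_{s\ge y_Z}|qh|.$$
Since $g\le Cm$, Nikolskii's and Markov's inequalities give a $t$-interval of length $m^{-C}$, to the right of the $Z$th zero, on which $|qh|\ge m^{-C}\|qh\|_\infty$.

Let $t_*$ be the midpoint of this interval, and let $s_*,s_-$ correspond to $t_*,t_-$. Then $s_-<s_*\le C\log m$, and $|s_*-y_j|\ge m^{-C}$ for all $j$. Now
$$|qh|=h^2\,\frac{\mathcal I_q}{\mathcal I_h}\prod_{j=Z}^N|s-y_j|^{-1},$$
and the product has at most two factors. Comparing the values at $t_-$ and $t_*$ yields
$$h(t_-)^2\le m^Ch(t_*)^2\exp\int_{s_-}^{s_*}(\mu_q-\mu_h)\,ds.\tag{28}$$

We next show that $|h(t_*)|\le D$. Put $x=(1-t)/t$ and
$$\Phi(x)=t^{-m}h(t)=\sum_j\binom mju_{m-j}x^j.$$
This polynomial has at least $Z$ zeros beyond the point $x_*$ corresponding to $t_*$. Suppose that $|\Phi(x_*)|>|\Phi(0)|+x_*|\Phi'(0)|$, say with $\Phi(x_*)>0$. Then $\Phi'$ and $\Phi''$ are both positive at some $x'\in(0,x_*)$.

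It follows that $\Phi'$ vanishes between $x'$ and the first zero of $\Phi$ beyond $x_*$. By Rolle's theorem, it vanishes $Z-1$ more times. The same argument applied to $\Phi'$ gives $Z$ positive zeros of $\Phi''$. But (24) gives $\operatorname{sc}(u_0,\ldots,u_{m-2})\le Z-1$, which contradicts Descartes' rule. Therefore
$$|h(t_*)|\le b_m(t_*)|u_m|+b_{m-1}(t_*)|u_{m-1}|\le D.\tag{29}$$

By (19) and (27)–(29),
$$D\ge\exp(-Cm^{1/3}\log m).\tag{30}$$
The next two steps remove the logarithm.

**Step 4: counting the zeros.** Suppose that $D\ge e^{-\Lambda}$ with $m^{1/3}\le\Lambda\le m$. By Markov's inequality, $|h|\ge m^{-C}e^{-\Lambda}$ on a subinterval of $[1-1/m,1]$ of length $m^{-C}$. Let $t_+$ be its midpoint.

Take $t_0=\sin^2x_0\in(0,1-1/m]$. Since $u_iv_i\le0$ for $i\ge1$,
$$\int_{t_0}^1\frac{h^2}g\le\sum_{i\le mt_0}|u_i|\int_{t_0}^1\frac{b_i|h|}g+\sum_{i>mt_0}|u_i|\int_0^{t_0}\frac{b_i|h|}g.$$
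By Chernoff's bound, both binomial tails at $t=\sin^2x$ are at most $e^{-m(x-x_0)^2}$. Hence
$$m^{-C}e^{-2\Lambda}\le\max_{0\le x\le\pi/2}|H(x)|\,e^{-m(x-x_0)^2}.$$
It follows that
$$\text{every point of }[0,\pi/2]\text{ is within }3\sqrt{\Lambda/m}\text{ of a point of }[0,\pi/2]\text{ where }|H|\ge e^{-3\Lambda}.\tag{31}$$

By (20) and Jensen's formula, a disc of radius $4\sqrt{\Lambda/m}$ around such a point contains at most $C\Lambda$ zeros. Thus
$$N\le C\sqrt{m\Lambda}.\tag{32}$$
In particular, (30) gives $N\le m^{3/4}$.

**Step 5: removing the logarithm.** Put $\tau=\tau(s)=\max(e^{-|s|},m^{-1/10})$. We first show that
$$\min\{\mu_h(s),\,m-\mu_h(s)\}\le Cm\tau.\tag{33}$$
Let $-\frac1{10}\log m\le s\le0$ and $s'\in[s+1,s+2]$. By monotonicity, (19) and (25),
$$\mu_h(s)\le\log\frac{\mathcal I_h(s')}{\mathcal I_h(s_-)}\le m\log(1+e^{s'})+Cm^{1/3}+\sum_j\log\Big(1+\frac{C\log m}{|s'-y_j|}\Big).$$
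Averaging over $s'$ bounds the last sum by $CN\log m\le m\tau$. This proves (33) for these $s$.

For $0\le s\le\frac1{10}\log m$, apply the same argument to $m-\mu_h$ and $e^{-ms}\mathcal I_h$. Take $s'\in[s-2,s-1]$, and use $t_+$ and (30) in place of $t_-$ and (19). Monotonicity extends (33) to all $s$. By (27), it also holds for $\mu_q$.

Let $\eta=C(m\tau)^{-2/3}$. The right side of (26) is at most $\eta\{m\tau+d(\theta_l)\}$. Hence both
$$\Theta'\ge(1-\eta)T-\eta m\tau\qquad\text{and}\qquad\Theta'\ge(1+\eta)T-\eta m-\eta m\tau.$$
Parts (a) and (c) of Lemma A.4 give
$$\mu_q-\mu_h\le\eta\{m\tau+\min(\mu_q,m-\mu_q)+C\Sigma(s)\}\le C(m\tau)^{1/3}+Cm^{-3/5}\Sigma(s).$$
The interval $[s_-,s_*]$ has length $\mathcal O(\log m)$, and the integral of $\Sigma$ over it is at most $CN\log m$. The integral in (28) is therefore at most $Cm^{1/3}$. By (19) and (29),
$$D\ge\exp(-Cm^{1/3}).\tag{34}$$

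Part (i) now follows from (17) and from (31) with $\Lambda=Cm^{1/3}$.

**Step 6: the endpoint itself.** For (ii), it suffices to find $\varepsilon$ with $u_{m-1}=0$, because then $|h(1)|=D$.

At $\varepsilon_1=\exp(-m^{1/3})$, (32) and (34) give $N\le C_1m^{2/3}$ with $C_1$ absolute. At $\varepsilon_2=\exp(-Mm^{1/3})$, (18) permits $L=Mm^{1/3}/3$ in (21) for $m/4\le i\le3m/4$. There $N\ge|S|\ge c\sqrt M\,m^{2/3}$ with $c$ absolute. Fix $M$ so that $c\sqrt M>2C_1$.

Let $N'=\operatorname{sc}(u_0,\ldots,u_{m-1})$, which equals $N-1$ or $N$. By Rolle's theorem and the parity in Descartes' rule, $\Phi'$ has exactly $N'$ positive zeros, counted with multiplicity.

By Lemma A.3 and (18), $u$ depends continuously on $\varepsilon\in[\varepsilon_2,\varepsilon_1]$. Suppose that $u_{m-1}$ never vanishes there. Then the leading and constant coefficients of $\Phi'$ never vanish, so its number of positive zeros is upper semicontinuous. A number of sign changes is lower semicontinuous. Thus $N'$ is constant, contrary to the choice of $M$. This proves (ii).

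**Step 7: smooth versions.** For the first assertion of (iii), replace $\delta_0$ with a nonincreasing, infinitely differentiable density supported close enough to 0, and apply Lemma A.3.

For the second assertion, let $\mathcal R$ be the reproducing kernel at 0 of the polynomials of degree at most $m$, for the weight $(\lambda-t)^{k+1}$ on $[0,\lambda]$. Put $\chi=(\lambda-t)_+^{k+1}\mathcal R$. Then $\int y\chi=y(0)$ for every such polynomial $y$. Markov's inequality on $[0,\lambda]$ gives $\|\chi\|_{C^k}\le m^C$. Define
$$f=\pi_0\{1+\varepsilon\chi g/g(0)\}.$$
This function integrates to 1 and equals $\pi_0$ on $[\lambda,1]$. Moreover $\|f-1\|_{C^k}\le\varepsilon m^C\to0$, so it is a density for large $m$. The integrals in (1), evaluated at $\pi_0g$, are the same for $f$ as for $P$. Hence $f$ and $P$ have the same fit. ∎

### A.5 Proof of Theorem 3.1

Part (iii) follows from Theorem 4.2, since $P$ may vary with $n$ there.

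For (ii), we first show that for every $m\ge1$ there is a Dirac–uniform $P\in\mathscr P$ that satisfies the hypotheses of Lemma A.3 and
$$|f_{m,P}(1)-\pi_0|\ge c\exp(-Cm^{1/3}).\tag{35}$$
For large $m$ this follows from Theorem 5.1(ii) and (18).

For each of the finitely many other $m$, take $\varepsilon$ so small that these hypotheses hold and all $a_i$ are positive. Then $h/g$ is orthogonal to $t,\ldots,t^m$, and $h(0)>0$. So $h$ has $m$ zeros in $(0,1)$, and therefore $h(1)\ne0$. This gives (35) after adjusting $c$.

If $m\le c_2(\log n)^3$ with $c_2$ small, the right side of (35) exceeds $2n^{-1/5}$ for large $n$. Sample from a distribution in $\mathscr P$ with the same $\pi_0$ and a smooth nonincreasing density, chosen so that its distribution function is within $1/n$ of that of $P$ in $L_1$. Lemma A.3 with $\tilde P=P_n$ gives
$$\|\hat f_B-f_{m,P}\|_\infty=\mathcal O_P(m^Cn^{-1/4})=o_P(n^{-1/5}),$$
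uniformly in these $m$. This proves (ii), and also (i) for these degrees.

For the remaining degrees take $P=U$. Theorem 4.2 applies along every sequence with $m\ge c_2(\log n)^3$ and $n/m\to\infty$. Hence there is a constant $\nu_0>e$ such that, for large $n$,
$$\Pr\Big\{|\hat\pi_{0B}-1|\ge\tfrac12\sqrt{m\log(n/m)/n}\Big\}\ge\tfrac12\qquad\text{whenever }c_2(\log n)^3\le m\le n/\nu_0.$$
On this range $m\log(n/m)$ is increasing in $m$, so it is at least $c(\log n)^4$.

Finally, let $m>n/\nu_0$. With probability $(1-1/m)^n\ge e^{-\nu_0}/2$, all observations lie in $(0,1-1/m)$. On that interval $b_m<b_{m-1}$. Hence $V_m>V_{m-1}\ge0$, and (1) forces $\hat\pi_{0B}=0$. This completes the proof of (i). ∎
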